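# The optimal expected ratio of hierarchical clustering in α-relaxed metric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that distances obey the triangle inequality up to a factor $\alpha\ge1$, and that a $\beta$-approximate $k$-clustering algorithm is available. Cai, Zhang, Tung, Dai and Hao construct a hierarchy with ratio $4\alpha^3\beta+\alpha$ on selected levels. We determine the best expected ratio attainable on *all* levels when, as in their model, each level may choose its own centers. It is an explicit function $\rho(\alpha)<4\alpha^3$, asymptotic to $\alpha^3/\ln\alpha$. A randomized framework that calls the given algorithm on the whole data set achieves expected ratio $\rho(\alpha)\beta$ for every $k$. No framework beats $\rho(\alpha)$, even with unlimited time and a constant factor more clusters. Deterministically, we obtain ratio $(1+\varepsilon)\rho(\alpha)\beta$ with $O_{\alpha,\varepsilon}(k)$ clusters, and ratio $O_\varepsilon(\rho(\alpha)\beta)$ with $(1+\varepsilon)k$ clusters. With neither randomness nor extra clusters, we obtain $\alpha\beta+2\alpha^2$ on the selected levels and $8\alpha^3\beta$ on all levels.

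## 1. Introduction

A hierarchical clustering describes a data set at many granularities, each coarse cluster being a union of finer ones. This consistency has a cost, because good clusterings of different sizes need not fit together. We study that cost for the general $k$-clustering problem, which minimizes the sum of the distances from the points to their centers. The distance is only required to satisfy $d(x,z)\le\alpha(d(x,y)+d(y,z))$. This covers $k$-median ($\alpha=1$), $k$-means ($\alpha=2$) and higher powers of metrics.

Cai et al. [6] gave a framework for every such space. It keeps a level of size $s$ only if the optimal cost with $s$ centers is at least the cost of the level beneath. Their main theorem bounds the ratio of these levels by $4\alpha^3\beta+\alpha$, and that of the top level by $O(\alpha^6\beta^2)$. It gives no guarantee for the skipped sizes, and it leaves open how the ratio must depend on $\alpha$.

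We show that the optimal expected ratio on all levels is

$$\rho(\alpha)=\min_{u>0}\ \alpha(1+u)\frac{R(u)-1}{\ln R(u)},\qquad R(u)=\min\Big\{\alpha+\frac{2\alpha^2}{u},\ \alpha^2+\frac{\alpha+\alpha^2}{u}\Big\}.\tag{1}$$

For $\alpha=2,4,8$ this is below $15.5$, $75.3$ and $399$. The bounds of [6] with $\beta=1$ are $34$, $260$ and $2056$.

Our framework gives each cluster a random representative, which decides where the cluster goes next. A data point is then joined to its center by a chain whose links have known expected lengths. The relaxed triangle inequality can be applied to this chain in many orders, and (1) comes from the best one. Most of the work lies in proving that no hierarchy avoids such chains and that no other order or spacing helps.

The contributions are as follows.

- We reduce the ratio on the selected levels to $\alpha\beta+2\alpha^2$, and on the top level to $\beta$ (Theorem 1).
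- We achieve expected ratio $\rho(\alpha)\beta$ for every $k$, with at most $k$ clusters (Theorem 2).
- We remove the randomness at the price of extra clusters. The ratio is $(1+\varepsilon)\rho(\alpha)\beta$ with $O_{\alpha,\varepsilon}(k)$ clusters, and $O_\varepsilon(\rho(\alpha)\beta)$ with $(1+\varepsilon)k$ clusters (Theorems 3 and 4).
- We prove that $\rho(\alpha)$ is optimal for every $\alpha\ge1$, even with any constant factor more clusters (Theorem 6).

Unlike [6], we run the clustering algorithm on the original data, not on the weighted level beneath.

Section 2 reviews related work and Section 3 fixes the notation. Section 4 presents the framework, and Section 5 applies it to $k$-median and $k$-means. Section 6 proves the lower bound. Section 7 concludes.

## 2. Related work

For flat $k$-median, Cai et al. use the $(3+\varepsilon)$-approximation of Arya et al. [3]; a recent preprint [14] gives $1+2/e+\varepsilon$. For Euclidean $k$-means, recent ratios are $3+\ln2+\varepsilon$ [1] and, with randomization, $11/3+\varepsilon$ [5]. We treat the flat algorithm as a black box.

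For hierarchical $k$-center, Dasgupta and Long [9] gave an 8-approximation. Arutyunova and Röglin [2] found the best deterministic ratios attainable in unlimited time: $4$ for the discrete radius, and $3+2\sqrt2$ for radius and diameter. Bock [4] obtained the upper bound for the radius independently. The algorithm of [2] merges a cluster according to the flat cluster it was last attached to. Our representatives adapt this idea to sums. Our lower bound also borrows from [2] the use of overlapping partitions with rapidly growing blocks.

For sum objectives, Plaxton [15] obtained the first constant ratios, also under a relaxed triangle inequality. Lin et al. [12] introduced a general nesting framework and reached $20.71\beta$ for $k$-median, and Dai [8] lowered the constant to 16. These works additionally keep the center sets nested, which neither [6] nor this paper requires. Nikoleit et al. [13] report 16 as the best upper bound for nested $k$-median partitions, and prove a lower bound of $1.618$. For Euclidean $k$-means, the best constant we know of is Großwendt's 32 [10]. We know of no earlier bound of order $o(\alpha^3)$ on all levels, and no earlier lower bound growing with $\alpha$.

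Several of our tools are standard. Geometric thresholds with a random offset, and the matching way of averaging in lower bounds, come from doubling algorithms and online bidding [7, 9, 12]. The counting of fractional variables in a basic solution follows Lenstra, Shmoys and Tardos [11].

## 3. Preliminaries

An *$\alpha$-relaxed metric* on $X$ is a symmetric function $d\ge0$ that vanishes exactly on the diagonal and satisfies $d(x,z)\le\alpha(d(x,y)+d(y,z))$. The data set $D\subseteq X$ has $n\ge2$ points. Centers are arbitrary points of $X$, so taking $X=D$ restricts them to the data. A center set $S$ has cost $C(S)=\sum_{p\in D}\min_{s\in S}d(p,s)$, and $\mathrm{OPT}_k$ is the optimal cost with at most $k$ centers. Assigning points to nearest centers, with ties fixed, divides $D$ into the *cells* of $S$.

A *level* $L$ is a partition of $D$ with one center for each cluster. Its size $|L|$ is the number of clusters. Its cost $C(L)$ is the sum of the distances from the points to the centers of their own clusters. The *bottom level* consists of singletons and has cost zero.

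A *hierarchy* is a sequence of levels $H_n,\dots,H_1$ in which each partition equals or coarsens the preceding one. It has *ratio* $\gamma$ if $C(H_k)\le\gamma\,\mathrm{OPT}_k$ for every $k$. A random hierarchy has *expected ratio* $\gamma$ if $\mathbb E\,C(H_k)\le\gamma\,\mathrm{OPT}_k$ for every $k$. A hierarchy is *exact* if $|H_k|\le k$ for every $k$. In that case, performing the merges one at a time gives precisely $k$ clusters at no extra cost.

Let $A$ be a $\beta$-approximate algorithm, and let $S_k$ be its cheapest output on $D$ over the budgets $1,\dots,k$. Write $c_k=C(S_k)$. Then $|S_k|\le k$, $c_k\le\beta\,\mathrm{OPT}_k$ and $c_1\ge\dots\ge c_{n-1}>0$. We call a construction deterministic if it is so given these sets. Besides the calls to $A$, our constructions use arithmetic operations and linear programs, polynomial in number and size in $n$, $\log(c_1/c_{n-1})$, $\log\alpha$ and $1/\varepsilon$.

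The *schedule* with growth $r>1$ and offset $\xi\in[0,1)$ has thresholds $T_t=c_{n-1}r^{t-1+\xi}$ for $t=1,2,\dots$, up to the first that reaches $c_1$. Its center set $U_t$ is $S_j$ for the least $j$ with $c_j\le T_t$. For $k<n$, let $t(k)$ be the first $t$ with $T_t\ge c_k$. Then

$$C(U_t)\le T_t,\qquad |U_{t(k)}|\le k,\qquad c_k\le T_{t(k)}<rc_k.\tag{2}$$

Finally, write $\rho=\rho(\alpha)$ and

$$\varphi(u)=uR(u)=\min\{2\alpha^2+\alpha u,\ \alpha+\alpha^2+\alpha^2u\}.$$

The first expression applies for $u\ge1$. The function $R$ decreases from $\infty$ to $\alpha$, with $R(\alpha)=3\alpha$, and $\varphi(u)-u$ is nondecreasing. We often use that $(x-1)/\ln x$ increases for $x>1$. The expression in (1) tends to infinity at both ends, so its minimum is attained. Expanding it gives

$$\rho\ln R(u)\le\alpha R(u)+\alpha(\varphi(u)-u-1)\qquad\text{for all }u>0.\tag{3}$$

**Lemma 1.** *We have $2\alpha^3/\ln(2\alpha^2+1)\le\rho<4\alpha^3$, and $\rho=(1+o(1))\alpha^3/\ln\alpha$ as $\alpha\to\infty$.*

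*Proof.* We have $(1+u)(R-1)=(R-1)+(\varphi(u)-u)$. Both terms are nonnegative. The first is at least $2\alpha^2$ for $u\le1$, and the second is at least $2\alpha^2$ for $u\ge1$. So the expression in (1) is at least $\alpha\max\{2\alpha^2,R-1\}/\ln R$, which is least at $R=2\alpha^2+1$.

Taking $u=1$ gives $\rho\le2\alpha(2\alpha^2+\alpha-1)/\ln(2\alpha^2+\alpha)<4\alpha^3$, because $\ln(3\alpha)>1+(\alpha-1)/(2\alpha^2)$. Taking $u=\ln\alpha$ gives the asymptotic upper bound. ∎

## 4. A hierarchical clustering framework for all levels

### 4.1. Building one level on another

We begin with a nesting inequality in the sense of [12]. It takes the place of Theorem 1 of [6].

**Lemma 2.** *Given a level $L$ and a center set $S$, move each cluster of $L$ to its cheapest center in $S$, and merge clusters with the same center. The resulting level $L'$ satisfies $C(L')\le\alpha C(S)+2\alpha^2C(L)$.*

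*Proof.* Let $P$ be a cluster with center $z$, and let $s(q)$ be the center of $S$ nearest to $q$. For $p,q\in P$,

$$d(p,s(q))\le\alpha\, d(q,s(q))+\alpha^2\big(d(p,z)+d(z,q)\big).$$

Sum over $p\in P$, average over $q\in P$, and sum over the clusters. ∎

**Theorem 1.** *The following hold deterministically.*

*(a) If a level $L$ and a size $s<n$ satisfy the selection condition $C(L)\le\mathrm{OPT}_s$ of [6], then $L$ can be coarsened to at most $s$ clusters of cost at most $(\alpha\beta+2\alpha^2)\mathrm{OPT}_s$. Any level can be coarsened to one cluster of cost at most $\beta\,\mathrm{OPT}_1$.*

*(b) An exact hierarchy with ratio $8\alpha^3\beta$ can be constructed.*

*Proof.* For (a), apply Lemma 2 with $S_s$. With $S_1$, the new level costs exactly $c_1$.

For (b), use the doubling argument of [12]. Take $r=4\alpha^2$ and $\xi=0$. Starting from the bottom level, obtain $L_t$ by applying Lemma 2 with $U_t$. By induction $C(L_t)\le2\alpha T_t$. Put $H_k=L_{t(k)}$ for $k<n$ and use (2). ∎

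### 4.2. Random representatives

Lemma 2 multiplies all earlier costs by $2\alpha^2$ at each step. Algorithm 1 reduces this factor by drawing the representative of a cluster from its cell. The representative need not belong to the cluster.

**Algorithm 1.** Hierarchical clustering (data set $D$, center sets $U_1,\dots,U_h$)

1. Let $L_0$ be the bottom level, with each point representing itself.
2. For $t=1,\dots,h$:
   - Form $L_t$ by merging the clusters of $L_{t-1}$ whose representatives lie in the same cell of $U_t$.
   - Give each resulting cluster the center of that cell.
   - Draw its new representative uniformly and independently from that cell.

For a point $x_0\in D$, let $o_t$ and $x_t$ be the center and the representative of its cluster in $L_t$. The centers $o_1,o_2,\dots$ form a Markov chain whose transition probabilities do not depend on $x_0$. For uniformly random $x_0$, put $\delta_t=n\,\mathbb E\,d(x_0,x_t)$, so that $\delta_0=0$.

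**Lemma 3.** *We have $\mathbb E\,C(L_t)\le\alpha(\delta_{t-1}+C(U_t))$ and*

$$\delta_t\le\min\{\alpha\delta_{t-1}+2\alpha^2C(U_t),\ \ \alpha^2\delta_{t-1}+(\alpha+\alpha^2)C(U_t)\}.$$

*Proof.* Resampling a uniform point within its cell leaves it uniform. So every $x_t$ is uniform on $D$, and

$$n\,\mathbb E\,d(x_{t-1},o_t)=n\,\mathbb E\,d(o_t,x_t)=C(U_t).$$

The first claim is the relaxed triangle inequality for $x_0,x_{t-1},o_t$. For the second, apply it twice to $x_0,x_{t-1},o_t,x_t$, splitting first at $x_{t-1}$ or first at $o_t$. ∎

**Theorem 2.** *In every $\alpha$-relaxed metric space, Algorithm 1 with a suitable random schedule yields an exact hierarchy with expected ratio $\rho(\alpha)\beta$.*

*Proof.* Fix $u>0$ and a schedule with growth $r=R(u)$. If $\delta_{t-1}\le uT_t$, then Lemma 3 gives $\delta_t\le\varphi(u)T_t=uT_{t+1}$. By induction, for every offset,

$$\mathbb E\,C(L_t)\le\alpha(1+u)T_t.\tag{4}$$

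Let $H_n=L_0$ and $H_k=L_{t(k)}$ for $k<n$. This hierarchy is exact by (2). If $\xi$ is uniform on $[0,1)$, then so is $\log_r(T_{t(k)}/c_k)$. Hence $\mathbb E\,T_{t(k)}=c_k(r-1)/\ln r$. Choose $u$ to attain the minimum in (1). ∎

### 4.3. Removing the randomness

A bound on each expectation does not give a single hierarchy that is good on all levels. The next lemma does, at the price of a few clusters.

**Lemma 4.** *Let $Z_1,\dots,Z_h$ be finite sets of states, each state located at a point of $X$. For each $p\in D$, let $z_1(p),\dots,z_h(p)$ be a Markov chain with $z_t(p)\in Z_t$, whose transition probabilities do not depend on $p$. Suppose that $\sum_p\mathbb E\,d(p,z_t(p))\le b_t$, where $b_t>0$. Then for every integer $g\ge1$ one can deterministically construct successively coarser levels $L_1,\dots,L_h$ with*

$$|L_t|\le|Z_t|+\lfloor(h-t)/g\rfloor,\qquad C(L_t)\le g\,b_t.$$

*Proof.* Before step $t$ we hold a partition $\mathcal P$, and for each $P\in\mathcal P$ a distribution $\mu_P$ on $Z_t$. Initially these are the singletons and the laws of the $z_1(p)$. Put $e_s=C(L_s)$ for $s<t$. For $s\ge t$ put

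$$e_s=\sum_{P\in\mathcal P}\sum_{z\in Z_t}\mu_P(z)\sum_{p\in P}\mathbb E[d(p,z_s)\mid z_t=z],$$

where the expectation refers to the common chain started at $z$. This is linear in $\mu$. Let $\Phi_i$ be the sum of $e_s/b_s$ over all $s$ with $\lfloor(h-s)/g\rfloor=i$. We maintain $\Phi_i\le g$ for all $i$, which holds initially.

Let $m=\lfloor(h-t)/g\rfloor$. Only $\Phi_0,\dots,\Phi_m$ depend on $\mu$. Minimize $\Phi_m$ over all choices of the distributions, subject to $\Phi_i\le g$ for $i<m$. The current choice is feasible, so the optimum is at most $g$. Apart from nonnegativity, this linear program has $|\mathcal P|+m$ constraints. A basic optimal solution therefore has at most $|\mathcal P|+m$ positive variables, and all but at most $m$ of the $\mu_P$ are concentrated on one state.

Merge the clusters concentrated on the same state, and use its location as their center. Keep each other cluster separate, with its distribution, and give it its cheapest center in $Z_t$. This defines $L_t$, with $|L_t|\le|Z_t|+m$ and $C(L_t)\le e_t$. Advance every distribution by one transition. Neither merging nor advancing changes $e_s$ for $s>t$, so the invariant persists. At the end it gives $C(L_t)\le gb_t$ for all $t$. ∎

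**Theorem 3.** *Let $0<\varepsilon\le1$. In every $\alpha$-relaxed metric space one can deterministically construct*

*(a) a hierarchy with ratio $(1+\varepsilon)\rho(\alpha)\beta$ and $|H_k|=O(k\,\varepsilon^{-1}\ln(2\alpha))$;*

*(b) a hierarchy with ratio $\alpha^2(1+\sqrt{2\alpha})^2\beta$ and $|H_k|\le k+3\sqrt k$.*

*Proof.* Take growth $r=R(u)$, and let $\xi$ be uniform on $\{0,1/M,\dots,(M-1)/M\}$. Consider the budgets $j^2<n$ in decreasing order. The state of a point at budget $j^2$ is $(\xi,o_{t(j^2)})$. These states form a Markov chain as in Lemma 4, with at most $Mj^2$ states at budget $j^2$.

The $M$ values of $\log_r(T_{t(j^2)}/c_{j^2})$ lie in $[0,1)$ and are spaced $1/M$ apart. By (4), the expected cost is at most

$$\alpha(1+u)\,c_{j^2}\cdot\frac1M\sum_{i=1}^Mr^{i/M}.\tag{5}$$

Lemma 4 with $g=1$ achieves these costs with at most $Mj^2+j-1$ clusters. Let $H_k$ be the level with $j=\lceil\sqrt k\rceil$, or the bottom level if $j^2\ge n$. Since $(j-1)^2\le k-1$, we have $|H_k|\le M(k+3\sqrt k)$.

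For (a), let $u$ attain (1). The average in (5) is at most $r^{1/M}(r-1)/\ln r$, so $M=\lceil\ln r/\ln(1+\varepsilon)\rceil$ suffices. Moreover $\sqrt r\le(r-1)/\ln r\le\rho<4\alpha^3$, so $\ln r=O(\ln(2\alpha))$.

For (b), take $M=1$ and $u=\sqrt{2\alpha}$, for which $r=\alpha(1+u)$. ∎

Part (a) pays for using several center sets at once. If the sets in simultaneous use have very different sizes, the largest accounts for almost all the clusters. This can be arranged at the loss of a factor independent of $\alpha$.

**Theorem 4.** *Let $0<\varepsilon\le1$. In every $\alpha$-relaxed metric space one can deterministically construct a hierarchy with $|H_k|\le(1+\varepsilon)k$ and ratio $O(\varepsilon^{-3}\ln(2/\varepsilon))\cdot\rho(\alpha)\beta$. The implied constant is absolute.*

*Proof.* We may assume $\alpha\ge2$, since a space with a smaller parameter is also 2-relaxed. Put $\eta=\varepsilon/5$, and let $m$ be the least integer with $(1+\eta)^{-m}\le\eta$. Use the budgets $k_j=\lfloor(1+\eta)^j\rfloor$ for $0\le j\le J$, where $J$ is the last index with $k_J<n$. Put $a_j=c_{k_j}$, $a_{-1}=\infty$ and $I_j=[a_j,a_{j-1})$. These intervals partition $[a_J,\infty)$.

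*Choice of center sets.* Let $q=\alpha^{1/4}$, $r=2\alpha^{3/2}$ and $T_t=a_Jr^{t-1}$. Consider the disjoint windows $[T_t,qT_t)$, up to the first one contained in $I_0$. Let $\lambda_t(j)$ be the fraction of window $t$ covered by $I_j$, in the measure $dx/x$. Let $j_t$ be the least $j$ with $\lambda_t(j)>0$.

Divide the indices with $\lambda_t(j)>0$ into at most $2m$ classes. Each index below $j_t+m$ forms its own class, and the others are grouped by residue modulo $m$. Let $B_t$ be a class of largest $\lambda_t$-mass. Independently for each $t$, draw $i_t\in B_t$ with probability proportional to $\lambda_t$. Then $\Pr[i_t=j]\le2m\lambda_t(j)$, and

$$\max B_{t+1}\le j_t\le\min B_t.\tag{6}$$

Run Algorithm 1 with $U_t=S_{k_{i_t}}$. At budget index $j$, let $\tau$ be the first $t$ with $i_t\le j$, and give each point the state $(\tau,i_\tau,o_\tau)$. As $j$ decreases, these states form a Markov chain as in Lemma 4.

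*Number of states.* Let $t$ be the first window with $\min B_t\le j$. By (6), $\tau\in\{t,t+1\}$. The value $t+1$ is possible only if $B_t$ also contains an index above $j$. Then $|B_t|\ge2$, so $\min B_t\ge j_t+m\ge\max B_{t+1}+m$. In all cases the possible values of $i_\tau$ are at most $j$, are at least $m$ apart, and determine $\tau$. Hence there are at most $(1+\eta)^j/(1-\eta)$ states.

*Expected cost.* Given the $i_t$, Lemma 3 bounds the expected cost by

$$\alpha C(U_\tau)+2\alpha^3\sum_{s<\tau}\alpha^{\tau-1-s}C(U_s).$$

Always $C(U_s)<qT_s$. If $\tau>1$, then $i_{\tau-1}>j$, so window $\tau-1$ meets $[0,a_j)$ and $T_{\tau-1}<a_j$. Thus $T_\tau\le ra_j$, which also holds for $\tau=1$. The first term is therefore at most $\alpha qra_j=2\alpha^{11/4}a_j$. The terms with $s\le\tau-2$ total at most $2\alpha^3qa_j\sum_{l\ge1}(\alpha/r)^l\le2\alpha^{11/4}a_j$. For the remaining term, read as zero if $\tau=1$,

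$$\mathbb E\,C(U_{\tau-1})\le\sum_t\sum_{i>j}2m\lambda_t(i)a_i\le\frac{2m}{\ln q}\sum_{i>j}\int_{I_i}\frac{a_i}{x}\,dx\le\frac{8m\,a_j}{\ln\alpha}.$$

So the expected cost is at most $(4\alpha^{11/4}+16m\alpha^3/\ln\alpha)a_j$. By Lemma 1 this is $O(m\rho)a_j$.

*Rounding.* Apply Lemma 4 with $g=\lceil\eta^{-2}\rceil$. It adds at most $\eta^2j\le\eta(1+\eta)^j$ clusters at index $j$. For $H_k$, take the least $j$ with $(1+\eta)^j\ge k$, using the bottom level if $j>J$. Then

$$|H_k|\le(1+\eta)\Big(\frac1{1-\eta}+\eta\Big)k\le(1+\varepsilon)k.$$

Since $k_j\ge k$, the ratio is $O(gm)\rho\beta$. ∎

## 5. Two case studies

### 5.1. k-Median clustering

For $\alpha=1$, Theorem 1 gives $\beta+2$ on the selected levels. With the flat algorithm used in [6], this replaces $13+\varepsilon$ by $5+\varepsilon$. On all levels we obtain the deterministic ratios $8\beta$ with $k$ clusters and $(3+2\sqrt2)\beta$ with $k+3\sqrt k$ clusters. With $O(k/\varepsilon)$ clusters the deterministic ratio falls to $(1+\varepsilon)\rho(1)\beta$, where $\rho(1)\approx3.59$.

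### 5.2. k-Means clustering

Squared Euclidean distance is 2-relaxed, but centroids allow better constants.

**Theorem 5.** *For Euclidean $k$-means with unrestricted centers, the ratios in Theorem 1(a), Theorem 1(b) and Theorem 3(b) improve respectively to $1+(1+\sqrt\beta)^2$, $(12+8\sqrt2)\beta$ and $\big(\frac{1+\sqrt5}2\big)^5\beta$.*

*Proof.* A cluster $P$ with centroid $\mu$ satisfies $\sum_{p\in P}\|p-s\|^2=\sum_{p\in P}\|p-\mu\|^2+|P|\,\|\mu-s\|^2$. For the best $s\in S$, the last term is at most $\sum_{q\in P}\|\mu-s(q)\|^2$. By Minkowski's inequality, Lemma 2 improves to

$$C(L')\le C(L)+\big(\sqrt{C(L)}+\sqrt{C(S)}\big)^2.$$

This gives the first ratio. With growth $r=4+2\sqrt2$, induction gives $C(L_t)\le(2+\sqrt2)T_t=T_{t+1}/2$, and the second ratio follows from (2).

For the third, keep the cells in Algorithm 1 but place each center at the centroid of its cell. For uniform $x_0$, write

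$$x_0-o_t=\sum_{s\le t}(x_{s-1}-o_s)-\sum_{s<t}(x_s-o_s).$$

Given $x_0,\dots,x_{s-1}$, the point $x_s$ is uniform in a cell with centroid $o_s$. Given $x_s,\dots,x_t$, the same holds for $x_{s-1}$. So within each sum the terms are orthogonal in $L^2$. Minkowski's inequality gives

$$\mathbb E\,C(L_t)\le T_t\frac{(1+r^{-1/2})^2}{1-1/r}=T_t\frac{\sqrt r+1}{\sqrt r-1}.$$

Use this in place of (4) in the proof of Theorem 3, with $M=1$ and $\sqrt r=(1+\sqrt5)/2$. ∎

**Table 1.** Deterministic ratios for $\beta=1$.

| Setting | k-median, earlier | k-median, here | k-means, earlier | k-means, here |
|---|---|---|---|---|
| Selected levels | 5 [6] | 3 | 34 [6] | 5 |
| All levels, $k$ clusters | 16 [8] | 8 | 32 [10] | 23.32 |
| All levels, $k+3\sqrt k$ clusters | – | 5.83 | – | 11.1 |

## 6. Optimality of the framework

We first study the best bound that the relaxed triangle inequality gives along a chain. We then construct a space in which every hierarchy pays this bound.

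### 6.1. The cost of a chain

For a nonempty finite multiset of positive numbers, let $F$ be the minimum of $\sum_w\alpha^{\mathrm{depth}(w)}w$ over all full binary trees with these numbers at the leaves. Joining two trees shows that $F(\mathcal A\uplus\mathcal B)\le\alpha(F(\mathcal A)+F(\mathcal B))$. Deleting a leaf and suppressing its parent increases no depth, so $F$ is monotone under inclusion. By exchanging leaves, we may assume that in an optimal tree no larger number lies deeper than a smaller one.

Fix $\eta>0$ and a sequence $1=w_0<w_1<\dots<w_h$ with $r_t=w_t/w_{t-1}\ge e^\eta$. Define

$$Q_t=F(w_1,w_1,\dots,w_t,w_t),\qquad E_t=F(w_1,w_1,\dots,w_{t-1},w_{t-1},w_t),$$

$$\psi(u)=\min\{\varphi(u),\ u+\alpha^2+\alpha^3\},\qquad\omega(y)=\min\{\alpha y,\ y+3\alpha^2(\alpha-1)\}.$$

The first expression in $\psi$ applies for $u\le\alpha^2$, and the second for $u\ge\alpha^2$. For $\omega$ the change occurs at $y=3\alpha^2$. Put $y_1=2\alpha$. For $t\ge2$, put $u_t=y_{t-1}/r_t$ and $y_t=\psi(u_t)$.

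**Lemma 5.** *We have $Q_t\ge y_tw_t$ for all $t$. For $t\ge3$, write $r=r_t$, $y=y_{t-1}$ and $\hat e=E_t/w_{t-1}$. Then at least one of the following holds:*

*(i) $\hat e\ge\alpha(r+y)$;*

*(ii) $\hat e\ge\alpha^2r+\max\{y,\ \omega(y)-2\alpha^2(\alpha-1)\}$.*

*Proof.* Clearly $Q_1=2\alpha w_1$. For $t\ge2$, consider the depths of the two copies of $w_t$ in an optimal tree.

- For depths $(1,2)$, the other leaves form a subtree at depth 2. So $Q_t\ge(\alpha+\alpha^2)w_t+\alpha^2Q_{t-1}$.
- For depths $(2,2)$ or $(1,\ge3)$, deleting both copies raises every other leaf. Since $\alpha+\alpha^3\ge2\alpha^2$, we get $Q_t\ge2\alpha^2w_t+\alpha Q_{t-1}$.
- For depths $(\ge2,\ge3)$, we have $Q_t\ge(\alpha^2+\alpha^3)w_t+Q_{t-1}$.

By induction $Q_{t-1}\ge u_tw_t$, so $Q_t\ge\psi(u_t)w_t$.

Now take an optimal tree for $E_t$. If $w_t$ has depth 1, then (i) holds. Otherwise all leaves have depth at least 2, and deleting $w_t$ shows that $\hat e\ge\alpha^2r+y$.

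Suppose that $w_t$ and both copies of $w_{t-1}$ have depth 2. The other leaves then form a subtree at depth 2. Since $y\le2\alpha^2+\alpha u_{t-1}$,

$$\hat e\ge\alpha^2(r+2+u_{t-1})\ge\alpha^2r+\alpha y-2\alpha^2(\alpha-1).$$

In the remaining case, $w_t$ has depth $a\ge2$ and a copy of $w_{t-1}$ has depth $b\ge3$. Delete that copy and relabel $w_t$ as $w_{t-1}$. This shows that $E_t\ge Q_{t-1}+\alpha^a(w_t-w_{t-1})+\alpha^bw_{t-1}$, so $\hat e\ge\alpha^2r+y+\alpha^2(\alpha-1)$. Both cases give (ii). ∎

The next lemma will show that closely spaced steps do not help.

**Lemma 6.** *For every $r\ge1$, we have $\rho\ln r\le\min\{\alpha(r+3\alpha^2-\alpha-1),\ \alpha^2(r+\alpha)\}$.*

*Proof.* *First bound.* If $r\ge3\alpha$, then $r=R(u)$ for some $u\le\alpha$. The bound follows from (3) and $\varphi(u)-u\le3\alpha^2-\alpha$.

For $r\le3\alpha$, let $\rho_1=\alpha(3\alpha^2+2\alpha-1)/\ln(3\alpha)$. This is the value in (1) at $u=\alpha$, so $\rho\le\rho_1$. Since $\ln(3\alpha)\le\alpha+0.1$, we have $\rho_1\ge3\alpha^2$. Hence $\alpha(r+3\alpha^2-\alpha-1)-\rho_1\ln r$ decreases on $[1,3\alpha]$. It vanishes at $r=3\alpha$, which proves the bound.

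*Second bound.* The minimum of $(r+\alpha)/\ln r$ over $r>1$ is the number $s$ with $s\ln s=s+\alpha$. We must show $\rho\le\alpha^2s$. For $u=2\alpha/(s-1)$ we have $R(u)\le\alpha s$, so

$$\rho\le\frac{\alpha(1+u)(\alpha s-1)}{\ln(\alpha s)}=\alpha^2\,\frac{s+\alpha+(\alpha-1)\theta}{\ln(\alpha s)},\qquad\theta=1+\frac1\alpha+\frac2{s-1}.$$

As $s\ln(\alpha s)=s+\alpha+s\ln\alpha$, it suffices to prove $(\alpha-1)\theta\le s\ln\alpha$. The relation $\alpha=s(\ln s-1)$ makes $s$ an increasing concave function of $\alpha$, with $s(1)>3.5$ and $s(e^2)=e^2$.

If $\alpha\ge e^2$, then $s\le\alpha$. Using $2(\ln s-1)\le s-1$,

$$(\alpha-1)\theta\le\alpha+\frac{2\alpha}{s-1}\le\alpha+s=s\ln s\le s\ln\alpha.$$

If $\alpha\le e^2$, concavity gives $s\ge3+\alpha/2$. Since $\alpha<8$,

$$(\alpha+1)\theta\le\alpha+3+\frac{4(\alpha+1)}{\alpha+4}\le\alpha+6\le2s.$$

The claim follows from $\ln\alpha\ge2(\alpha-1)/(\alpha+1)$. ∎

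**Lemma 7.** *There is a constant $c(\alpha,\eta)\ge0$, independent of the sequence and its length, such that*

$$\sum_{t=1}^hE_t\Big(\frac1{w_{t-1}}-\frac1{w_t}\Big)\ge\rho\ln w_h-c(\alpha,\eta).$$

*Proof.* Let $\kappa(s)=\max\{\alpha R(s)-\rho,0\}$ for $0<s\le\alpha$, and $\kappa(s)=0$ for $s>\alpha$. This function is nonincreasing. Define

$$K(u)=-\int_u^\infty\kappa(s)\,d\ln\psi(s),\qquad V(u)=\omega(\psi(u))+K(u).$$

Fix $t\ge3$ and use the notation of Lemma 5. Write $v=u_{t-1}$ and $u=u_t$, so that $y=\psi(v)=ru$. We claim

$$\hat e\,(1-1/r)-\rho\ln r\ge V(v)-V(u).\tag{7}$$

*Case $u\le\alpha$.* Here $\alpha^2r+y-\alpha(r+y)=(\alpha-1)(\alpha r-y)\ge0$, so (i) holds in any event. Thus $\hat e(1-1/r)\ge\alpha(r+y-u-1)$. Also $\omega(y)\le\alpha y$ and $\omega(\psi(u))=\alpha\varphi(u)$. Since $\kappa$ is nonincreasing, for either order of $u$ and $v$ we have

$$K(v)-K(u)\le\kappa(u)\ln\frac{\psi(v)}{\psi(u)}=\kappa(u)\ln\frac r{R(u)}.$$

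With $f(x)=\alpha x-\rho\ln x$, it therefore suffices to show

$$f(r)+\alpha(\varphi(u)-u-1)\ge\kappa(u)\ln\frac r{R(u)}.\tag{8}$$

Suppose $\alpha R(u)\ge\rho$. From $x-1\ge\ln x$ we get $f(r)-f(R(u))\ge\kappa(u)\ln(r/R(u))$, and (3) yields (8).

Otherwise $\kappa(u)=0$, and $\alpha R(u^*)=\rho$ for some $u^*<u$. The function $f$ is least at $R(u^*)$, and $\varphi(u)-u\ge\varphi(u^*)-u^*$. So (8) follows from (3) at $u^*$.

*Case $u>\alpha$.* Here $K(v)\le0=K(u)$ and $\psi(u)\ge3\alpha^2$. It suffices to show that

$$G:=\hat e\,(1-1/r)-\omega(y)+\psi(u)+3\alpha^2(\alpha-1)\ge\rho\ln r.$$

If (i) holds and $u\le\alpha^2$, use $\omega(y)\le\alpha y$ and $\psi(u)=2\alpha^2+\alpha u$. They give $G\ge\alpha(r+3\alpha^2-\alpha-1)$.

If (i) holds and $u>\alpha^2$, use the second expressions for $\omega$ and $\psi$. Since $y-u\ge\alpha(r-1)$,

$$G\ge\alpha(r-1)+(\alpha-1)(y-u)+\alpha^2+\alpha^3\ge\alpha^2(r+\alpha).$$

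If (ii) holds, put $B=\omega(y)-2\alpha^2(\alpha-1)$. Then

$$G\ge\alpha^2(r+\alpha)+\psi(u)-2\alpha^2-B/r\ge\alpha^2(r+\alpha),$$

because $B/r\le\min\{\alpha u,\ u+\alpha^3-\alpha^2\}=\psi(u)-2\alpha^2$. In all three situations Lemma 6 completes the proof of (7).

*Summation.* Let $g_t=E_t(1/w_{t-1}-1/w_t)-\rho\ln r_t$. Since $E_t\ge w_t$, we have $g_t\ge r_t-1-\rho\ln r_t$. So $g_1$ and $g_2-\alpha^3\ln r_2$ are bounded below in terms of $\alpha$ alone. This settles $h\le2$.

For $h\ge3$, (7) gives $\sum_{t\ge3}g_t\ge V(u_2)-V(u_h)\ge K(u_2)-\alpha y_h$. On $(0,\alpha]$ we have $\kappa(s)\psi'(s)/\psi(s)\le\alpha^3/s$, and $u_2=2\alpha/r_2$. Hence $K(u_2)\ge-\alpha^3\ln r_2$. Finally, $y_t\le e^{-\eta}y_{t-1}+\alpha^2+\alpha^3$ gives $y_h\le(\alpha^2+\alpha^3)/(1-e^{-\eta})$. So $\sum_tg_t$ is bounded below in terms of $\alpha$ and $\eta$. ∎

### 6.2. A space that forces chains

**Theorem 6.** *For all $\alpha\ge1$, $\Lambda\ge1$ and $\varepsilon>0$, there is a data set in a finite $\alpha$-relaxed metric space with the following property. Every random hierarchy that always satisfies $|H_k|\le\Lambda k$ for all $k$ has $\mathbb E\,C(H_k)\ge(\rho(\alpha)-\varepsilon)\mathrm{OPT}_k$ for some $k<n$.*

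*Proof.* We may assume $\varepsilon<\rho$. Choose $\eta\in(0,1)$ small, and then $m\ge2$ large, so that

$$\sigma:=\frac{\rho\eta m-c(\alpha,\eta)}{m(e^\eta-1)}\quad\text{satisfies}\quad(1-\eta)\sigma\ge\rho-\varepsilon.$$

Note that $\sigma\le\rho$. Put $\ell_j=e^{j\eta}$, $N=\lceil\rho m\ell_m\rceil$, $\Delta_0=m$, and

$$\Delta_j=\big\lceil m\Lambda(2N+1)\Delta_{j-1}^{N+1}/\eta\big\rceil\qquad(1\le j\le m).$$

*The graph.* We need a finite bipartite graph of *points* and *hubs*, with girth at least $4N+2$. The hubs have types $1,\dots,m$. A hub of type $j$ has degree $\Delta_j$, and each point is adjacent to exactly one hub of each type.

A standard group construction provides it. Consider the reduced words with at most $2N$ syllables in the free product $\mathbb Z_{\Delta_1}*\dots*\mathbb Z_{\Delta_m}$. Let each factor act on this finite set by left multiplication, except that it fixes the words with $2N$ syllables that begin in another factor. These permutations generate a finite group. A nonempty reduced word with at most $2N$ syllables moves the empty word, so it is not the identity in this group. Take the group elements as points and the left cosets of the $j$th factor as hubs of type $j$, with adjacency given by membership. A cycle of length $2l\le4N$ would give a reduced word with $l$ syllables equal to the identity. So the girth is as required.

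*The space.* Let $X$ be the vertex set and $D$ the set of points. Give each edge at a hub of type $j$ the length $\ell_j$. For $x\ne y$, let $d(x,y)$ be the least value of $F$ on the edge lengths of a walk from $x$ to $y$. By the properties of $F$, this is an $\alpha$-relaxed metric, and the minimum is attained on a simple path. That path has at most $d(x,y)$ edges. The $k_j=n/\Delta_j$ hubs of type $j$ show that $\mathrm{OPT}_{k_j}\le n\ell_j$.

Fix a hierarchy with $|H_k|\le\Lambda k$. Let $z_j(p)$ be the center of $p$ in $H_{k_j}$, and define the *score* of $p$ as $\frac1m\sum_{j=1}^md(p,z_j(p))/\ell_j$. If $d(p,z_j(p))>N$ for some $j$, the score is at least $\rho\ge\sigma$.

Call the other points *near*. For a near point $p$, the distance $d(p,z_j(p))$ is attained on a path $\Pi_j(p)$ from $p$ with at most $N$ edges. Call $p$ *bad* if, for some $j$, the common initial segment of $\Pi_j(p)$ and $\Pi_m(p)$ contains no hub of type at least $j$.

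*Few points are bad.* Fix $j$ and a cluster of $H_{k_j}$ that contains a near point. Since the levels are nested, its points share both $z=z_j(p)$ and $z'=z_m(p)$. The vertices within $2N$ edges of $z$ induce a tree. This tree contains $\Pi_j(p)$ and $\Pi_m(p)$ for every near $p$ in the cluster. Their common initial segment thus ends on the tree path from $z$ to $z'$, which has at most $2N+1$ vertices.

If the segment has no hub of type at least $j$, all its vertices have degree at most $\Delta_{j-1}$. At most $\Delta_{j-1}^{N+1}$ such paths with at most $N$ edges end at a given vertex. So the number of bad points is at most

$$\sum_{j=1}^m\Lambda\frac n{\Delta_j}(2N+1)\Delta_{j-1}^{N+1}\le\eta n.$$

*The remaining points have high score.* Let $p$ be near and not bad. Call a hub on $\Pi_m(p)$ a *record* if its type exceeds the types of all earlier hubs on this path. Let the records have types $i_1<\dots<i_h$. The condition for $j=m$ gives $i_h=m$. Put $i_0=0$ and $w_t=\ell_{i_t}$.

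For $i_{t-1}<j\le i_t$, the first hub of type at least $j$ on $\Pi_m(p)$ is the $t$th record. Hence $\Pi_j(p)$ follows $\Pi_m(p)$ at least that far. It contains two edges of each length $w_1,\dots,w_{t-1}$ and one of length $w_t$, so $d(p,z_j(p))\ge E_t$. Moreover,

$$\sum_{i_{t-1}<j\le i_t}\frac1{\ell_j}=\frac1{e^\eta-1}\Big(\frac1{w_{t-1}}-\frac1{w_t}\Big).$$

By Lemma 7, with $\ln w_h=\eta m$, the score of $p$ is at least $\sigma$.

Averaging the scores over $D$ shows that every admissible hierarchy satisfies

$$\frac1m\sum_{j=1}^m\frac{C(H_{k_j})}{\mathrm{OPT}_{k_j}}\ge(1-\eta)\sigma\ge\rho-\varepsilon.$$

For a random hierarchy, take expectations and choose the largest term. ∎

## 7. Conclusion

For every $\alpha\ge1$, the optimal expected ratio of hierarchical clustering over all $\alpha$-relaxed metric spaces is $\rho(\alpha)$, which grows as $\alpha^3/\ln\alpha$. By Theorems 3 and 6, it is also the infimum of the deterministic ratios attainable with a constant factor more clusters. By Theorems 4 and 6, its order of growth is the optimal deterministic one already with $(1+\varepsilon)k$ clusters, for every fixed $\varepsilon>0$. We have not determined the best deterministic ratio with exactly $k$ clusters. It lies between $\rho(\alpha)$ and $8\alpha^3$.
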